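\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\im}{\mathrm{im}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf
Stabilization under Data Perturbation of Unknown Subspace and Energy:\\
A Sharp Margin Threshold for Bounded Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

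\begin{document}
\maketitle

\begin{abstract}
Data informativity yields stabilizing controllers from noisy data once a noise model is supplied, but this model is rarely known.
This study considers energy-bounded data perturbation whose subspace and energy bound are both unknown, with exact state feedback during operation.
We construct a switching controller that stabilizes every consistent system, even a time-varying one, whenever the data would be informative for quadratic stabilization at $c\geq 5$ times the noise amplitude.
If the perturbation lies in a $p$-dimensional subspace, the controller solves at most $16p\ln(3p)$ convex programs, and its overshoot in data-normalized energy is bounded independently of the system dimensions.
We also prove a lower bound for every deterministic causal controller, using only time-invariant plants.
Together, the bounds locate a sharp threshold at $c\sim(\ln p)/\pi$.
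For $c=\alpha(\ln p)/\pi$ and $p\to\infty$, the optimal worst-case overshoot stays bounded if $\alpha>1$ and equals $\exp(p^{1-\alpha+o(1)})$ if $0<\alpha<1$.
\end{abstract}

\section{INTRODUCTION}
Direct data-driven control computes a controller from recorded trajectories of an unknown system.
The theory of \emph{data informativity}~\cite{info} asks when one controller works for every system that could have produced the record.
For quadratic stabilization from noisy data, exact answers are available as linear matrix inequalities (LMIs).
The works~\cite{slemma,qmi} cover system noise, \cite{eiv} covers measurement errors, and \cite{frob} covers Frobenius norm bounds.
Kaminaga and Sasahara~\cite{ks,ksj} unified system noise and measurement errors through \emph{data perturbation}, a noise that acts on all data matrices within a prescribed subspace and satisfies a quadratic matrix inequality (QMI).

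All of these designs take the noise model as an input.
The designer must say where the noise enters and how large it is in each direction, and the controller depends on the answer.
Some methods need less.
The regularized design in~\cite{lowc} uses no noise bound and comes with sufficient conditions on the realized noise, while \cite{modares} certifies a covariance bound in a stochastic setting.
Alternatively, one can learn in closed loop.
Switching and falsification schemes stabilize large classes of plants~\cite{mart,fubar,unfals}, and some of them bound the number of mistakes~\cite{ho}.
Eventual convergence is therefore not the difficulty.
The difficulty is the transient, which can be exponential in the state dimension for a black-box plant~\cite{chen}.

This paper determines how much it costs not to know the noise model.
We suppose only that the data would be informative if the unknown noise amplitude were multiplied by a \emph{margin} $c$.
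For $c\geq5$, a designer who is told the noise model can keep the overshoot, defined in Sec.~\ref{subsec:problem}, at or below $2$.
We study the best worst-case overshoot $\Gamma(p,c)$ of a designer who is not told, where $p$ is the dimension of the perturbation subspace.
Comparison with an informed designer is also used in~\cite{minexp}, for experiment design with known noise bounds.
As in~\cite{ks}, the noise corrupts the offline data, and the state is measured exactly during operation.

We prove two results.
The first is a controller that uses only the data and $c\geq5$, and guarantees
\begin{equation*}
 \ln\Gamma(p,c)\leq\bigl(1+32p\ln(3p)\,e^{-\pi(c-9)}\bigr)\ln(2c).
\end{equation*}
Thus, an absolute constant margin suffices for stabilization, and the numbers of states, inputs, and samples do not affect the bound.
The second is that no deterministic causal controller, however nonlinear or expensive to compute, can improve on
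\begin{equation*}
 \ln\Gamma(p,c)\geq\frac{1}{5c}\Bigl\lfloor\frac p8\,e^{-\pi c}\Bigr\rfloor .
\end{equation*}
Both bounds are governed by $pe^{-\pi c}$, which places the transition to bounded overshoot at $c\sim(\ln p)/\pi$.

Several ingredients are borrowed.
The controller splits the state into a nominal part and an error, as in tube-based control~\cite{tube}.
Its switches are counted by a determinant argument related to the method of inscribed ellipsoids~\cite{tke}.
The constant $1/\pi$ comes from the norm of triangular truncation~\cite{kp,acn,mathias}.
The lower bound hides directions orthogonally to the past inputs, a resisting-oracle device of the kind used in~\cite{chen}.
The new steps are a reset rule under which the errors left by successive controllers combine as a triangular truncation, and a network of delay lines that forces this truncation on every controller.

Sec.~\ref{sec:pre} recalls the required facts on ellipsoids and data perturbation.
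Sec.~\ref{sec:main} states the problem, analyzes the controller, and proves the lower bound.
Sec.~\ref{sec:conclusion} lists the remaining questions.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for both the induced norm and the norm of $\ell_2$, the space of square-summable vector sequences on $t=0,1,\ldots$.
A contraction is a linear map of norm at most one.
The symbols $M^\top$, $M^\dagger$, and $\im M$ stand for the transpose, pseudo-inverse, and image of $M$, and $\preceq$ is the semidefinite order.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Properties of Ellipsoids}
We repeatedly use the following factorization.
\begin{proposition}[{\cite[Lemma A.1]{qmi}}]\label{prop:factor}
For real matrices with the same number of rows, $M_1M_1^\top\preceq M_2M_2^\top$ if and only if $M_1=M_2\Omega$ for a contraction $\Omega$.
\end{proposition}

For $Q\succeq0$, define $|v|_Q\coloneqq(v^\top Q^\dagger v)^{1/2}$ if $v\in\im Q$, and $|v|_Q\coloneqq\infty$ otherwise.
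The ellipsoid of $Q$ is the set where $|v|_Q\leq1$, or equivalently $vv^\top\preceq Q$.
Proposition~\ref{prop:factor} gives
\begin{equation}\label{gauge}
 MM^\top\preceq Q\ \Rightarrow\ |Md|_Q\leq|d|\quad\text{for all }d.
\end{equation}
For a subspace $\cU$, the \emph{section} $Q^{\cU}$ is the positive semidefinite matrix whose ellipsoid is the intersection of $\cU$ with the ellipsoid of $Q$.
It satisfies $Q^{\cU}\preceq Q$.
If $Q\succ0$ has size $k$ and $\cU$ is spanned by the first $k-1$ coordinate vectors, then $Q^{\cU}$, viewed on $\cU$, is the Schur complement of $Q_{kk}$. Hence,
\begin{equation}\label{detsec}
 \det Q=Q_{kk}\det Q^{\cU}.
\end{equation}
The determinant on the zero subspace is taken to be one.

\subsection{Data Informativity with Known Data Perturbation}
Let $X_+,X_-\in\R^{n\times T}$ and $U_-\in\R^{m\times T}$ contain the recorded successor states, states, and inputs. Put
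\begin{equation*}
 Z\coloneqq\begin{bmatrix}X_-\\U_-\end{bmatrix},\quad
 \X\coloneqq\begin{bmatrix}X_+\\-Z\end{bmatrix},\quad
 E_0\coloneqq\begin{bmatrix}I_n\\0\end{bmatrix}\in\R^{(2n+m)\times n}.
\end{equation*}
A \emph{noise model} is a matrix $E\in\R^{(2n+m)\times p}$.
It admits the data perturbations $\Delta=E\Upsilon$ with $\norm{\Upsilon}\leq1$, that is, those with $\Delta\Delta^\top\preceq EE^\top$.
Thus, $E$ encodes both a subspace of dimension at most $p$ and an energy bound.
System noise corresponds to $\im E\subseteq\im E_0$, while a general $E$ also allows measurement errors.
The consistent systems form the set
\begin{equation*}
 \Sigma(E)\coloneqq\{(A,B)\mid\exists\norm{\Upsilon}\leq1:\ [I_n\ A\ B](\X-E\Upsilon)=0\}.
\end{equation*}

\begin{definition}
The data is informative under $E$ if there are $K$ and $P\succ0$ with $P\succ(A+BK)P(A+BK)^\top$ for every $(A,B)\in\Sigma(E)$.
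\end{definition}

The main theorem of~\cite{ks}, specialized to energy bounds and rewritten by a Schur complement, reads as follows.
\begin{proposition}[{\cite[Theorem 13]{ks}}]\label{prop:ks}
Let $\Sigma(E)\neq\emptyset$.
The data is informative under $E$ if and only if some $K$, $P\succ0$, and $\beta>0$ satisfy
\begin{equation*}
 EE^\top+E_KPE_K^\top\preceq\X\X^\top+E_0(P-\beta I_n)E_0^\top,
\end{equation*}
where $E_K\coloneqq[0\ \ I_n\ \ K^\top]^\top$.
\end{proposition}

\begin{remark}
A bounded QMI noise set in~\cite{ks} has the form $\{\Delta_c+E\Upsilon R^{-1}\mid\norm{\Upsilon}\leq1\}$.
Replacing $\X$ by $(\X-\Delta_c)R$ reduces it to the form above.
Our results therefore cover such sets when the center $\Delta_c$ and the time weighting $R$ are known.
\end{remark}

\section{MAIN RESULT}\label{sec:main}
\subsection{Problem Formulation}\label{subsec:problem}
From now on, neither $E$ nor $p$ is used by the proposed controller.
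\begin{definition}
A noise model $E$ has margin $c>1$ if $\Sigma(E)\neq\emptyset$ and the data is informative under $cE$.
\end{definition}

Quadratic stabilization tolerates arbitrary time variation within $\Sigma(E)$, and we require the same. The plant is
\begin{equation}\label{plant}
 x(t+1)=A_tx(t)+B_tu(t),\quad(A_t,B_t)\in\Sigma(E).
\end{equation}
A \emph{causal controller} is any sequence of maps from $(x(0),\ldots,x(t))$ to $u(t)$.
We measure the trajectory in the scale set by the data:
\begin{equation*}
 J\coloneqq\sum_{t=0}^\infty|z(t)|^2_{ZZ^\top},\qquad
 z(t)\coloneqq\begin{bmatrix}x(t)\\u(t)\end{bmatrix}.
\end{equation*}
Since $\norm{z}^2\leq\norm{Z}^2J$, a finite $J$ implies that the state and the input converge to zero.

The data also supplies a baseline for $J$. For a sequence $g$ in $\R^T$, define
\begin{equation*}
 (\cF g)(t)\coloneqq X_-g(t)-X_+g(t-1),\qquad g(-1)\coloneqq0,
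\end{equation*}
and
\begin{equation}\label{baseline}
 V(\xi)\coloneqq\min\{\norm{g}^2\mid g\in\ell_2,\ \cF g=(\xi,0,0,\ldots)\}.
\end{equation}
For noise-free data, $V(\xi)$ is the least value of $J$ from $x(0)=\xi$.
Lemma~\ref{lem:reduce} shows that \eqref{baseline} is feasible for all $\xi$ as soon as some noise model has a margin.
Its minimizer is then unique and linear in $\xi$.
By the principle of optimality, it equals $C_0(X_+C_0)^t\xi$ for a matrix $C_0$ with $X_-C_0=I_n$, the gain of this linear quadratic problem.
We call this sequence, delayed by $s$ steps, the \emph{baseline response from $\xi$ at time $s$}.

\begin{definition}
The overshoot of a trajectory with $x(0)\neq0$ is $\gamma\coloneqq(J/V(x(0)))^{1/2}$.
The optimal worst-case overshoot is
\begin{equation*}
 \Gamma(p,c)\coloneqq\sup_{\text{data}}\ \inf_{\text{controller}}\ \sup_{E,\,(A_t,B_t),\,x(0)}\gamma .
\end{equation*}
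Here, $E$ ranges over noise models with $p$ columns and margin $c$, the controller is causal, and the data ranges over all triples, of any dimensions, that admit such a noise model.
\end{definition}

\subsection{Reduction to an Unknown Disturbance Channel}
Consider the following constraints on symmetric $Q\succeq0$, symmetric $P$, and $Y\in\R^{T\times n}$:
\begin{equation}\label{lmi}
 X_-Y=P,\qquad
 \begin{bmatrix}P-Q&0&X_+Y\\0&I_T&Y\\(X_+Y)^\top&Y^\top&P\end{bmatrix}\succeq0.
\end{equation}
Let $\cQ$ be the set of $Q$ for which they can be met.
It depends only on the data and is convex.
Moreover, $0\preceq Q'\preceq Q\in\cQ$ implies $Q'\in\cQ$.
The feasible triples form a compact set, because $Y^\top Y\preceq P=X_-Y$ gives $\norm{Y}\leq\norm{X_-}$, and $Q\preceq P$.

For a feasible triple, put $C\coloneqq YP^\dagger$.
A Schur complement shows that $MM^\top\preceq\diag(P,I_T)$ for
\begin{equation*}
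 M=\begin{bmatrix}X_+CP^{1/2}&Q^{1/2}\\CP^{1/2}&0\end{bmatrix}.
\end{equation*}
By \eqref{gauge}, all $\xi$ and $w$ satisfy
\begin{equation}\label{diss}
 |X_+C\xi+w|_P^2+|C\xi|^2\leq|\xi|_P^2+|w|_Q^2.
\end{equation}
We also have $X_-C\xi=\xi$ on $\im P$.
Iterating \eqref{diss} with $w=0$ therefore yields
\begin{equation}\label{VP}
 V(\xi)\leq|\xi|_P^2.
\end{equation}

The next lemma collects everything that we use about the unknown noise model.
\begin{lemma}\label{lem:reduce}
Let $E$ have $p$ columns and margin $c>1$.
Then $V$ is finite, and there are $G\in\R^{n\times p}$ and contractions $\cY,\cD$ from $\{d\in\ell_2\mid d(0)=0\}$ to $\ell_2$ with the following properties.
\begin{itemize}
\item[(a)] For every $(A,B)\in\Sigma(E)$ and $g\in\R^T$, there is a vector $d$ with $[A\ B]Zg-X_+g=Gd$ and $|d|\leq|g|/(c-1)$.
\item[(b)] $Q_*\coloneqq GG^\top/4$ belongs to $\cQ$.
\item[(c)] $\cF(\cY-\cD)d=Gd$. If $d$ is supported in $[a,b)$, then $(\cY-\cD)d$ vanishes for $t<a$, and $\cD d$ vanishes for $t\geq b$.
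\end{itemize}
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:ks} to $cE$ and then Proposition~\ref{prop:factor}.
We obtain $P\succ0$ and a $2\times2$ block contraction $\Omega$ such that
\begin{equation*}
 [\,cE\ \ {-E_KP^{1/2}}\,]=[\,\X\ \ {-E_0P^{1/2}}\,]\,\Omega .
\end{equation*}
With $G\coloneqq P^{1/2}\Omega_{21}$, this gives
\begin{gather}
 cE=\X\Omega_{11}-E_0G,\label{col1}\\
 X_-\Omega_{12}=P^{1/2},\qquad X_+\Omega_{12}=P^{1/2}\Omega_{22}.\label{col2}
\end{gather}
The sequence $\Omega_{12}\Omega_{22}^tP^{-1/2}\xi$ is square summable because $\Omega$ is a contraction.
By \eqref{col2}, it is feasible for \eqref{baseline}.

First, we prove (a).
Put $S=[I_n\ A\ B]$ and $W=S\X=X_+-[A\ B]Z$.
Then $W=SE\Upsilon$ for a contraction $\Upsilon$, and \eqref{col1} gives $cSE=W\Omega_{11}-G$.
Hence, $c|W^\top y|\leq|W^\top y|+|G^\top y|$ for all $y$.
This means $(c-1)^2WW^\top\preceq GG^\top$, and Proposition~\ref{prop:factor} gives (a).

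Second, we prove (b).
From $|\Omega_{12}\chi|^2/2\leq|\Omega_{11}d+\Omega_{12}\chi|^2+|d|^2$, we get
\begin{equation*}
 |\Omega_{22}\chi+\Omega_{21}d|^2+|\Omega_{12}\chi|^2/2\leq|\chi|^2+2|d|^2.
\end{equation*}
Thus,
\begin{equation*}
 \Omega'\coloneqq\begin{bmatrix}\Omega_{22}&\Omega_{21}/\sqrt2\\\Omega_{12}/\sqrt2&0\end{bmatrix}
\end{equation*}
is a contraction.
Put $P_*=P/2$ and $C_*=\Omega_{12}P^{-1/2}$.
By \eqref{col2}, $X_-C_*=I_n$ and
\begin{equation*}
 \begin{bmatrix}X_+C_*P_*^{1/2}&G/2\\C_*P_*^{1/2}&0\end{bmatrix}=\diag(P_*^{1/2},I_T)\,\Omega'.
\end{equation*}
A Schur complement now shows that $(Q_*,P_*,C_*P_*)$ satisfies \eqref{lmi}.

Finally, define $(\cD d)(t)\coloneqq\Omega_{11}d(t+1)$ and
\begin{equation*}
 \begin{bmatrix}(\cY d)(t)\\\chi(t+1)\end{bmatrix}\coloneqq\Omega\begin{bmatrix}d(t+1)\\\chi(t)\end{bmatrix},\qquad\chi(0)=0.
\end{equation*}
Summing squares over $t$ shows that both maps are contractions.
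Since $(\cY-\cD)d=\Omega_{12}\chi$, (c) follows from \eqref{col2}.
\end{proof}

\subsection{Stabilization without the Noise Model}
The controller stores a finite set $\cV\subset\R^n$, a solution $(Q,P,Y)$ of \eqref{lmi}, and a nominal state $\bar x$.
It starts with $\cV=\emptyset$, $(Q,P,Y)=0$, and $\bar x(0)=x(0)$.
It applies
\begin{equation}\label{law}
 u(t)=U_-g(t),\qquad g(t)=C_0\bar x(t)+Ce(t),
\end{equation}
where $C=YP^\dagger$ and $e\coloneqq x-\bar x$.
For $t\geq1$, before applying \eqref{law}, it computes $w(t)\coloneqq x(t)-X_+g(t-1)$ and tests
\begin{equation}\label{test}
 |w(t)|_Q\leq\frac{3}{c-1}\,|g(t-1)|.
\end{equation}
If \eqref{test} holds, it sets $\bar x(t)=X_+C_0\bar x(t-1)$.
Otherwise, it \emph{switches} as follows.
\begin{enumerate}
\item Add the vector $2(c-1)w(t)/(5|g(t-1)|)$ to $\cV$, and let $\cU$ be the span of $\cV$.
\item Replace $(Q,P,Y)$ by a maximizer of
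\begin{equation}\label{maxdet}
\begin{split}
 \max\ &\ln\det\nolimits_{\cU}Q\\
 \mathrm{s.t.}\ &\eqref{lmi},\ \ \im Q\subseteq\cU,\ \ Q\succeq vv^\top\ (v\in\cV).
\end{split}
\end{equation}
\item Reset $\bar x(t)=X_+g(t-1)$, so that $e(t)=w(t)$.
\end{enumerate}
The determinant in \eqref{maxdet} is taken in any basis of $\cU$; the maximizers do not depend on this choice.
The program is convex, with LMI constraints.
The reset hands the error accumulated under the old gain to the baseline gain $C_0$.
The switching times divide the time axis into \emph{segments}, each of which starts at $0$ or at a switch.

Our first theorem bounds the overshoot of this controller. Put
\begin{equation*}
 \nu_p\coloneqq16p\ln(3p),\qquad r_c\coloneqq\max\{1,\lfloor e^{\pi(c-9)}\rfloor\}.
\end{equation*}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $c\geq5$, and let $E$ have $p\geq1$ columns and margin $c$.
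For every plant \eqref{plant} and every $x(0)\neq0$, the controller is well defined, switches fewer than $\nu_p$ times, and achieves
\begin{equation}\label{ub1}
 \gamma\leq(2c)^{\lceil\nu_p/r_c\rceil}.
\end{equation}
If $c>8+\pi^{-1}\ln\nu_p$, it also achieves
\begin{equation}\label{ub2}
 \gamma\leq\frac{c-1}{c-8-\pi^{-1}\ln\nu_p}.
\end{equation}
\end{theorem}

In particular, suppose that a fixed plant generated the data with a perturbation $\Delta$ of rank $p$.
We may take $EE^\top=\Delta\Delta^\top$, the tightest valid energy bound.
The controller with $c=5$ has no remaining parameter, and it stabilizes this plant whenever the data is informative under the bound $25\Delta\Delta^\top$.

The proof rests on two lemmas, both under the assumptions of Theorem~\ref{thm:upper}.
We set $w(0)=0$ and $d(0)=0$.

\begin{lemma}\label{lem:count}
The controller is well defined, and there are at most $\nu_p$ segments.
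At every time, $z(t)=Zg(t)$, $e(t)\in\im P$, \eqref{test} holds with the updated $Q$, and
\begin{equation}\label{wd}
 w(t)=Gd(t),\qquad|d(t)|\leq|g(t-1)|/(c-1)
\end{equation}
for some $d(t)$.
\end{lemma}
\begin{proof}
First, we prove the assertions for each time by induction. They hold at $t=0$.
If $z(t-1)=Zg(t-1)$, Lemma~\ref{lem:reduce}(a) gives \eqref{wd}, and hence $|w(t)|_{Q_*}\leq2|g(t-1)|/(c-1)$.
At a switch, we therefore have $g(t-1)\neq0$, and the new vector $v$ satisfies
\begin{equation}\label{vbounds}
 |v|_{Q_*}\leq4/5,\qquad|v|_Q>6/5,
\end{equation}
where $Q$ is the old matrix.
Thus, $Q_*^{\cU}$ is feasible for \eqref{maxdet} and positive definite on $\cU$.
By compactness, a maximizer exists.
It satisfies $|v|_Q\leq1$, which implies \eqref{test}.
The error obeys
\begin{equation}\label{edyn}
 e(t)=\begin{cases}w(t)&\text{at a switch},\\X_+Ce(t-1)+w(t)&\text{otherwise}.\end{cases}
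\end{equation}
By \eqref{diss}, $|e(t)|_P$ is finite.
Hence, $e(t)\in\im P$ and $X_-g(t)=x(t)$, which completes the induction.

Next, we count the switches up to an arbitrary time by which at least one has occurred.
Let $\cU_1\subset\cdots\subset\cU_k$ be the spans encountered, with $\dim\cU_i=i$.
They lie in $\im G$, so $k\leq p$.
Let $Q_\circ$ maximize the determinant on $\cU_k$ among the elements of $\cQ$ with image in $\cU_k$.
By the Gram--Schmidt process, choose a basis of $\cU_k$ in which $Q_\circ=I_k$ and whose first $i$ vectors span $\cU_i$ for every $i$.
We compute all determinants in these bases.
First-order optimality of $Q_\circ$ gives
\begin{equation}\label{trace}
 \tr Q\leq k\quad\text{for all }Q\in\cQ\text{ with }\im Q\subseteq\cU_k.
\end{equation}

Consider a switch from $Q$ to $Q'$.
If the span grows, the section of $Q'$ by the old span is feasible for the old program.
Then \eqref{detsec} and \eqref{trace} give $\det Q'\leq k\det Q$.
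If the span stays the same, $Q'$ itself is feasible for the old program.
By first-order optimality of $Q$, the eigenvalues $\lambda_j$ of $Q^{-1}Q'$ satisfy $\sum_j(\lambda_j-1)\leq0$.
Since $Q'\succeq vv^\top$, \eqref{vbounds} shows that one of them exceeds $1.44$. Therefore,
\begin{align*}
 \ln\frac{\det Q'}{\det Q}&\leq\sum_j(\ln\lambda_j-\lambda_j+1)\\
 &\leq\ln1.44-0.44<-1/14.
\end{align*}

The determinant starts at one.
By \eqref{vbounds}, the matrix $\frac{16}{25}Q_*^{\cU_k}+\frac9{25}Q_\circ$ is feasible for the last program, so the last determinant is at least $(9/25)^k$.
If $s$ switches preserve the span, we obtain $(9/25)^k\leq k^ke^{-s/14}$.
The number of segments is thus at most $1+k+s\leq1+p+14p\ln(3p)\leq\nu_p$.
\end{proof}

A Lyapunov argument applied to each segment loses a constant factor at every switch.
The next lemma shows that, owing to the reset, $r$ segments together have a loop gain that grows only logarithmically in $r$. Define
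\begin{equation*}
 \cE(a,b)\coloneqq\Bigl(\sum_{t=a}^{b-1}|g(t)|^2+V(X_+g(b-1))\Bigr)^{1/2}.
\end{equation*}

\begin{lemma}\label{lem:key}
Let $a$ be the start of a segment, and let the finite interval $[a,b)$ meet at most $r$ segments. Then
\begin{equation}\label{key}
 \cE(a,b)\leq V(\bar x(a))^{1/2}+\frac{\kappa_r}{c-1}\bigl(|g(a-1)|+\cE(a,b)\bigr),
\end{equation}
where $\kappa_1=3$ and $\kappa_r=7+\pi^{-1}\ln r$ for $r\geq2$.
\end{lemma}
\begin{proof}
Since $\kappa_r$ increases with $r$, we may assume that exactly $r$ segments are met.
Let $a=t_1<\cdots<t_r$ be their starting times, and put $t_{r+1}=b$.
Let $d_j$ be the restriction of $d$ to $[t_j,t_{j+1})$, and put
\begin{equation*}
 \sigma\coloneqq\frac1{c-1}\Bigl(\sum_{t=a}^{b-1}|g(t-1)|^2\Bigr)^{1/2}.
\end{equation*}

First, we decompose the trajectory.
Let $g_j$ vanish for $t<t_j$ and equal $Ce(t)$ on $[t_j,t_{j+1})$, with the gain $C$ of that segment.
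For $t\geq t_{j+1}$, let it be the baseline response from $\xi_j\coloneqq X_+Ce(t_{j+1}-1)$ at time $t_{j+1}$.
By \eqref{wd} and \eqref{edyn}, $\cF g_j=Gd_j$.
Summing \eqref{diss} over the segment and applying \eqref{VP} to $\xi_j$ gives
\begin{equation*}
 \norm{g_j}^2\leq\sum_{t=t_j}^{t_{j+1}-1}|w(t)|_Q^2 .
\end{equation*}
Hence, by \eqref{test} and \eqref{wd},
\begin{equation}\label{pieces}
 \sum_{j=1}^r\norm{g_j}^2\leq9\sigma^2,\qquad\sum_{j=1}^r\norm{d_j}^2\leq\sigma^2.
\end{equation}
Let $g_0$ be the baseline response from $\bar x(a)$ at time $a$.
For $j<r$, the reset at $t_{j+1}$ adds $\xi_j$ to the nominal state.
Thus, $g_0+\cdots+g_r$ vanishes before $a$, equals $g$ on $[a,b)$, and continues as the baseline response from $X_+g(b-1)$ at time $b$.
Its norm is $\cE(a,b)$.
It therefore suffices to prove
\begin{equation}\label{goal}
 \norm{g_1+\cdots+g_r}\leq\kappa_r\sigma .
\end{equation}
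For $r=1$, this is \eqref{pieces}.

Next, let $\Pi_j$ be the orthogonal projection onto
\begin{equation*}
 \cN_j\coloneqq\{h\in\ell_2\mid\cF h=0,\ h(t)=0\text{ for }t<t_j\}.
\end{equation*}
These closed subspaces decrease with $j$.
Put $y_j\coloneqq g_j+\cD d_j$.
Lemma~\ref{lem:reduce}(c) gives $y_j-\cY d_j\in\cN_j$.
A baseline response at time $t_{j+1}$ is a minimum-norm solution, so it is orthogonal to $\cN_{j+1}$.
Since $y_j$ agrees with such a response for $t\geq t_{j+1}$, we have $\Pi_{j+1}y_j=0$.
These two facts give
\begin{equation}\label{split}
 y_j=(I-\Pi_j)\cY d_j+(\Pi_j-\Pi_{j+1})y_j.
\end{equation}

Finally, we sum \eqref{split} over $j$.
The second terms are mutually orthogonal.
By \eqref{pieces}, their sum has norm at most $(\sum_j\norm{y_j}^2)^{1/2}\leq4\sigma$.
For the first terms, put $R_0=I-\Pi_1$ and $R_i=\Pi_i-\Pi_{i+1}$, so that $I-\Pi_j=\sum_{i<j}R_i$.
By Lemma~\ref{lem:tri} in the Appendix, their sum has norm at most $(2+\pi^{-1}\ln r)\sigma$.
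Removing $\cD\sum_jd_j$ costs at most $\sigma$, and \eqref{goal} follows.
\end{proof}

We can now prove Theorem~\ref{thm:upper}.

\begin{proof}
Lemma~\ref{lem:count} gives the number of switches and $J\leq\sum_t|g(t)|^2$.
For \eqref{ub2}, apply \eqref{key} with $a=0$ and $r=\lfloor\nu_p\rfloor$, and let $b\to\infty$.

For \eqref{ub1}, note that $\kappa_{r_c}\leq c-2$ whenever $c\geq5$.
Group consecutive segments into $L\leq\lceil\nu_p/r_c\rceil$ blocks of at most $r_c$ segments, and cut the last block at an arbitrary finite time.
Let $\cE_i$ be the value of $\cE$ on the $i$th block, and let $a$ be its starting time. Then \eqref{key} gives
\begin{equation*}
 \cE_i\leq(c-1)\bigl(V(\bar x(a))^{1/2}+|g(a-1)|\bigr).
\end{equation*}
For $i=1$, the last factor is $V(x(0))^{1/2}$.
For $i>1$, it is at most $\sqrt2\,\cE_{i-1}$, because $\bar x(a)=X_+g(a-1)$.
Therefore, $\sum_i\cE_i^2\leq2^L(c-1)^{2L}V(x(0))$.
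Letting the cut tend to infinity proves \eqref{ub1}.
\end{proof}

\begin{remark}
The baseline $V$ is the right normalization.
If $E$ is known, run \eqref{law} with $C=C_*$ and never switch.
The case $r=1$ above then holds with $2$ in place of $3$, so $\gamma\leq(c-1)/(c-3)\leq2$ for $c\geq5$.
Conversely, take any input with $J<\infty$ and put $g=Z^\dagger z$.
By Lemma~\ref{lem:reduce}, $g-(\cY-\cD)d$ is feasible for \eqref{baseline} with $\xi=x(0)$, for some $d$ with $\norm{d}\leq\norm{g}/(c-1)$.
Hence, $\gamma\geq(c-1)/(c+1)$ even when the plant itself is known.
\end{remark}

\subsection{Limitation of Causal Controllers}
One might expect that probing inputs or online identification could remove the dependence on $p$.
Our second theorem shows that a deterministic controller cannot do so, even for a time-invariant plant.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p\geq1$, $c>1$, and $0<\epsilon<1$.
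There is data with the following property.
For every deterministic causal controller, there are a system noise model $E$ with $p$ columns and margin $c$, a time-invariant plant in $\Sigma(E)$, and an initial state for which
\begin{equation}\label{lb}
 \gamma\geq(1-\epsilon)\exp\Bigl(\frac1{5c}\Bigl\lfloor\frac p8\,e^{-\pi c}\Bigr\rfloor\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
First, we construct the data and a family of noise models. Put
\begin{equation*}
 N=\lceil e^{\pi c+2}\rceil\leq8e^{\pi c},\qquad q=\lfloor p/N\rfloor .
\end{equation*}
For $0\leq i\leq q$ and $1\leq l\leq N$, take a delay line $(i,l)$ with cells $x_{i,l,k}\in\R^{qN+1}$, $1\leq k\leq2l-1$, and input $x_{i,l,0}\coloneqq u_{i,l}$.
Let $(A_0,B_0)$ be the system $x_{i,l,k}(t+1)=x_{i,l,k-1}(t)$.
Let $Z$ be square and diagonal, with entries $1$ at the last cell of each line and a large number $\Lambda$ at all other cells and inputs.
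Set $X_+=[A_0\ B_0]Z$.

Given unit vectors $v_{i,l}\in\R^{qN+1}$, define a matrix $G$ with columns indexed by $1\leq i\leq q$ and $1\leq j\leq N$.
Column $(i,j)$ has the value $v_{i,l}/(\pi ck)$ in cell $(i,l,k)$ whenever $k=j+l-N\geq1$, and is zero elsewhere.
Let $E=E_0G$, padded with zero columns to width $p$. For every $s>0$,
\begin{equation*}
 \Sigma(sE)=\{[A_0\ B_0]+sG\Upsilon Z^{-1}\mid\norm{\Upsilon}\leq1\}.
\end{equation*}

Second, we show that all these models have margin $c$ when $\Lambda$ is large.
Consider $x(t+1)=A_0x(t)+B_0u(t)+cGd(t+1)$ with $u_{0,l}=0$ and
\begin{equation*}
 u_{i,l}(t)=\sum_{j:\,k<0}\frac{v_{i,l}}{\pi k}\,d_{i,j}(t+k),\qquad k=j+l-N,
\end{equation*}
for $i\geq1$. Starting from rest, the last cells are
\begin{equation*}
 x_{i,l,2l-1}(t)=\sum_{j:\,k\neq0}\frac{v_{i,l}}{\pi k}\,d_{i,j}\bigl(t-(l-1)-(N-j)\bigr).
\end{equation*}
Each delay is the sum of a row delay and a column delay, and these do not change the $\ell_2$ gain.
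The matrix with entries $1/(j+l-N)$, and zero where $j+l=N$, has norm less than $\pi$.
Indeed, up to the order of its columns, it is a finite section of the Toeplitz operator whose symbol has modulus $|\pi-\theta|$ for $0<\theta<2\pi$.
The gain from $d$ to the last cells is thus less than one.
For large $\Lambda$, so is the gain from $d$ to $Z^{-1}z$, uniformly in the vectors $v_{i,l}$.

Realize this system as $(\mathcal A,\mathcal B,\mathcal C)$, with a state consisting of $x$ followed by the stored values of $d$.
The matrix $\mathcal A$ is nilpotent.
The bounded real lemma~\cite{zdg} gives $\mathcal P\succ0$ such that
\begin{equation*}
 \mathcal P\succ(\mathcal A+\mathcal B\Upsilon\mathcal C)\mathcal P(\mathcal A+\mathcal B\Upsilon\mathcal C)^\top
 \quad\text{for all }\norm{\Upsilon}\leq1.
\end{equation*}
Let $P$ be the leading $n\times n$ block of $\mathcal P$, and put $\Xi=Z\mathcal C\mathcal P\mathcal C^\top Z^\top$.
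The leading block of the inequality reads $P\succ[A\ B]\,\Xi\,[A\ B]^\top$ for all $(A,B)\in\Sigma(cE)$.
Since $\Xi\succeq0$ and $\Xi_{11}=P$, the gain $K=\Xi_{21}P^{-1}$ satisfies $\Xi\succeq[I_n\ K^\top]^\top P[I_n\ K^\top]$.
Thus, the data is informative under $cE$.

Third, we choose the plant.
Put $\eta_{i,l}\coloneqq v_{i,l}^\top x_{i,l,2l-1}$, and let $\Upsilon$ feed $\eta_{i-1,j}$ to column $(i,j)$.
Its rows are orthonormal, so the resulting plant lies in $\Sigma(E)$.
For $i\geq1$ and $1\leq k\leq l$, it reads
\begin{equation}\label{hard}
 x_{i,l,k}(t+1)=x_{i,l,k-1}(t)+\frac{v_{i,l}}{\pi ck}\,\eta_{i-1,j}(t),
\end{equation}
where $j=k+N-l$. All other cells only shift.
Define $\tau_{i,l}\coloneqq iN-l$. The indices in \eqref{hard} satisfy
\begin{equation}\label{timing}
 \tau_{i-1,j}+2j-1=\tau_{i,l}+k-1.
\end{equation}
Fix $v_{0,l}$ arbitrarily.
Start from $x_{0,l,l}(0)=a_{0,l}v_{0,l}$ with all other cells zero, where the unit vector $a_0\in\R^N$ is specified below.

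To select the other $v_{i,l}$, run the controller on a \emph{gated} plant, in which the last term of \eqref{hard} is omitted while $t+1<\tau_{i,l}+k$.
In this plant, $v_{i,l}$ has no effect on $x(0),\ldots,x(\tau_{i,l})$, and hence none on the inputs up to time $\tau_{i,l}$.
Since $\tau_{i,l}+1\leq qN$, we can choose the unit vectors in increasing order of $\tau_{i,l}$ so that
\begin{equation}\label{orth}
 v_{i,l}^\top u_{i,l}(t)=0\qquad(0\leq t\leq\tau_{i,l}).
\end{equation}
Induction on $t$ gives $v_{i,l}^\top x_{i,l,k}(t)=0$ whenever $t<\tau_{i,l}+k$, including for $i=0$.
By \eqref{timing}, every omitted term is therefore zero.
Consequently, the same trajectory arises when the controller acts on the time-invariant plant \eqref{hard}.

Finally, we compute its growth.
Let $a_{i,l}\coloneqq\eta_{i,l}(\tau_{i,l}+2l-1)$, which agrees with the initial amplitudes for $i=0$.
Sum \eqref{hard} along the times $t+1=\tau_{i,l}+k$, and use \eqref{timing} and \eqref{orth}. We obtain
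\begin{equation}\label{front}
 a_i=\frac{H a_{i-1}}{\pi c},\quad
 H_{lj}\coloneqq\begin{cases}\dfrac1{j+l-N}&j+l>N,\\0&\text{otherwise}.\end{cases}
\end{equation}
The matrix $H$ is symmetric.
Testing it on the all-ones vector shows that its largest eigenvalue is at least
\begin{equation*}
 \frac1N\sum_{l=1}^N\sum_{k=1}^l\frac1k\geq\frac{\ln N!}{N}\geq\ln N-1\geq\pi c+1.
\end{equation*}
Let $a_0$ be a corresponding unit eigenvector. Then
\begin{equation*}
 J^{1/2}\geq|a_q|\geq\Bigl(1+\frac1{\pi c}\Bigr)^q\geq e^{q/(5c)}.
\end{equation*}
On the other hand, the zero input applied to $(A_0,B_0)$ shows that $V(x(0))\leq1+N/\Lambda^2$.
Since $q\geq\lfloor pe^{-\pi c}/8\rfloor$, a large $\Lambda$ gives \eqref{lb}.
\end{proof}

The example has many inputs, and its data consists of one-step experiments.
When $q\geq1$, its state dimension is $(q+1)N^2(qN+1)\leq4p^3$.

\begin{remark}
Against time-varying plants, randomization does not help either.
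The gated plant is of the form \eqref{plant}, because by \eqref{timing} the gate only sets rows of $\Upsilon$ to zero.
Let each $v_{i,l}$ with $i\geq1$ be a fixed unit vector times an independent fair sign.
If $J$ has finite expectation, then $v_{i,l}^\top u_{i,l}(\tau_{i,l})$ has mean zero, and \eqref{front} holds for the means of $a_i$.
Hence, for some choice of signs, the root-mean-square overshoot of a randomized controller satisfies \eqref{lb}.
\end{remark}

\subsection{Threshold for Bounded Overshoot}
The two bounds combine into the following statement.
\begin{theorem}\label{thm:main}
For all $p\geq1$ and $c\geq5$,
\begin{equation}\label{both}
\begin{split}
 \frac1{5c}\Bigl\lfloor\frac p8\,e^{-\pi c}\Bigr\rfloor&\leq\ln\Gamma(p,c)\\
 &\leq\bigl(1+32p\ln(3p)\,e^{-\pi(c-9)}\bigr)\ln(2c).
\end{split}
\end{equation}
In particular, fix $\alpha>0$, put $c=\alpha(\ln p)/\pi$, and let $p\to\infty$. Then
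\begin{align*}
 \Gamma(p,c)&=\exp\bigl(p^{1-\alpha+o(1)}\bigr)&&\text{if }\alpha<1,\\
 \Gamma(p,c)&\leq\frac{\alpha}{\alpha-1}+o(1)&&\text{if }\alpha>1.
\end{align*}
The same statements hold if only time-invariant plants are allowed in the definition of $\Gamma$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\epsilon\to0$, and it uses only time-invariant plants.
The upper bound follows from \eqref{ub1} and $r_c\geq e^{\pi(c-9)}/2$.
For $\alpha<1$, substitute $pe^{-\pi c}=p^{1-\alpha}$ into \eqref{both}.
For $\alpha>1$, use \eqref{ub2} and $\ln\nu_p=(1+o(1))\ln p$.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
With exact state feedback, the subspace and the energy bound of a data perturbation need not be known, provided that the data is informative with a margin of at least five.
A switching controller then stabilizes all consistent systems, with an overshoot bound that depends only on the margin and on the dimension $p$ of the perturbation.
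Among all deterministic causal controllers, the worst-case overshoot passes from stretched-exponential growth to boundedness at the margin $(\ln p)/\pi$, to leading order.

Three questions remain.
We have not optimized the constant five, and we give no upper bound for margins close to one.
For a fixed margin, the bounds on $\ln\Gamma$ differ by a factor of order $\ln p$.
Finally, noise during operation would require a more tolerant test than \eqref{test}.

\section*{Appendix}
The following estimate on triangular truncation is known~\cite{kp,acn,mathias}.
We include the standard Fourier proof in the block form used in Lemma~\ref{lem:key}.
\begin{lemma}\label{lem:tri}
Let $\cY$ be a contraction between Hilbert spaces.
Let $R_0,\ldots,R_{r-1}$ and $S_1,\ldots,S_r$ be families of mutually orthogonal projections on its codomain and domain, respectively. Then
\begin{equation*}
 \Bigl\lVert\sum_{i<j}R_i\cY S_j\Bigr\rVert\leq2+\pi^{-1}\ln r .
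\end{equation*}
\end{lemma}
\begin{proof}
Put $\theta_l=(2l-1)\pi/(2r)$.
For odd $k>0$, we have $\sin k\theta/\sin\theta=1+2\sum_{h=1}^{(k-1)/2}\cos2h\theta$.
Hence, every odd $k$ with $|k|<2r$ satisfies
\begin{equation*}
 \operatorname{sgn}k=\frac1r\sum_{l=1}^r\frac{\sin k\theta_l}{\sin\theta_l}.
\end{equation*}
Take $k=2(j-i)-1$, so that the indicator of $i<j$ is $(1+\operatorname{sgn}k)/2$.
After complexification, $\sum_{i,j}e^{\sqrt{-1}\,k\theta}R_i\cY S_j$ is a product of three contractions for every real $\theta$.
The required norm is therefore at most $\frac12+\frac1{2r}\sum_l1/\sin\theta_l$.
Since $1/\sin\theta\leq1/\theta+1/(\pi-\theta)$ on $(0,\pi)$, this is at most
\begin{equation*}
 \frac12+\frac2\pi\sum_{l=1}^r\frac1{2l-1}\leq\frac12+\frac2\pi+\frac{\ln r}\pi ,
\end{equation*}
which proves the claim.
\end{proof}

\end{document}
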